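\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calN}{{\cal N}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\Pmm}{P_{\rm e}^{\rm mm}}
\newcommand{\Pgld}{P_{\rm e}^{\rm gld}}
\newcommand{\Eex}{E_{\rm ex}^{\rm gld}}
\newcommand{\CLM}{C_{\rm LM}}

\begin{document}
\title{A Zero--Temperature Converse for the Generalized Likelihood Decoder:
The Csisz\'ar--Narayan Conjecture for Rational Metrics or Positive Channels}
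\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav's expurgated exponent for the generalized likelihood decoder can be
applied to blocks of channel uses and at an arbitrarily low temperature. We ask
whether any code can be reliable above the rates reached in this way, even if
the stochastic decoder is replaced by the maximum metric decoder. For discrete
memoryless channels and finite--valued additive metrics, we prove that the
answer is negative in each of three cases: every channel with a rational--valued
metric; every metric on a channel that has an output reachable from all inputs;
and almost every metric on any given channel. This establishes, in these cases,
the 1995 conjecture of Csisz\'ar and Narayan on the mismatch capacity. We also
show by an example that the converse fails for metrics that are not affine in the
joint type.
\end{abstract}

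\section{Introduction}

In \cite{M17}, Merhav derived an expurgated exponent for the generalized
likelihood decoder (GLD), which draws its estimate at random, with weights that
are exponential in a given function $g$ of the joint type of the codeword and
the channel output. The corrected proof in \cite{M17c} establishes this exponent
when $g$ is affine, that is, when the decoding metric is additive, and it
provides a possibly smaller exponent otherwise. There are two obvious ways to
get more out of this result. One may apply it to blocks of $k$ channel uses, and
one may replace $g$ by $\beta g$ with a large inverse temperature $\beta$, so as
to approach the deterministic, maximum metric (MM) decoder. The question
addressed here is whether the range of rates thus covered can be enlarged any
further, by any code, under MM decoding with the same metric.

For affine $g$, this question leads to a conjecture of Csisz\'ar and Narayan
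\cite{CN95}, according to which the mismatch capacity is the limit of the
$k$--letter random coding (LM) rates. The conjecture is known to hold in special
cases, such as metrics equivalent to maximum likelihood, binary--input
binary--output channels, and the erasures--only metric (see \cite{SGSM20} and
the recent account in \cite{MG26}). The closest general results that we know
change either the decoder or the notion of reliability. Somekh--Baruch
\cite{SB18} proved the converse for a decoder that requires the winner to lead
by a fixed per--letter margin. She also proved it for the MM decoder with a
bounded rational metric, provided that the error probability is $o(1/n)$, $n$
being the block length. Molina and Guill\'en i F\`abregas \cite{MG26} proved the
analogue of the conjecture for the stochastic decoder at a fixed temperature.
These results leave room for MM decoding to reach higher rates, with a slowly
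vanishing error probability.

Our main result, Theorem \ref{main}, is a lower bound on the error probability
of every code, which rules this out under a condition that we call regularity.
The condition holds for every channel if the metric is rational--valued. It also
holds for every metric if some output is reachable from all inputs, and in
particular, if all transition probabilities are positive. By a separate
argument, Theorem \ref{ae} proves the conjecture for every channel and
Lebesgue--almost every metric. Finally, Theorem \ref{example} shows that the
affinity assumption of \cite{M17c} is essential for such a converse. For
suitable polynomials $g$, the MM decoder is error--free at one bit per channel
use, whereas the GLD fails above an arbitrarily small rate, at every fixed
temperature.

The difficulty in the converse is that a wrong codeword may usually lose by very
little, and occasionally win by a lot. The MM decoder is indifferent to these
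amounts, but random coding over blocks is not. We overcome this by an expurgation
step that retains only codewords that agree on a small, greedily chosen set of
coordinates. The Efron--Stein inequality shows that, at a small cost in rate, the
expected lead of the best competitor then becomes small, uniformly in $n$. This
is what removes the requirement of an $o(1/n)$ error probability.

Three limitations should be stated. Metrics are finite--valued throughout, as the
continuity of $g$ requires. The conjecture remains open for a null set of
irrational metrics on channels in which no output is reachable from all inputs.
Also, we determine the rates at which a positive exponent is possible, but not
the best value of that exponent.

\section{Setup and Background}

Let $W$ be a discrete memoryless channel (DMC) with finite alphabets $\calX$ and
$\calY$, $|\calX|\ge 2$, and write $W(\by|\bx)=\prod_{t=1}^nW(y_t|x_t)$. A code
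is a set $\calC_n\subseteq\calX^n$ of $M$ equiprobable codewords, and its rate is
$(\ln M)/n$. Let $g$ be a continuous function of a distribution on
$\calX\times\calY$, and let $\hat{P}_{\bx\by}$ be the joint type of $(\bx,\by)$.
At inverse temperature $\beta\ge 0$, the GLD outputs $\bx\in\calC_n$ with
probability proportional to $\exp\{n\beta g(\hat{P}_{\bx\by})\}$. The MM decoder
is correct if and only if the transmitted codeword is the unique maximizer of
$g(\hat{P}_{\bx\by})$. Whenever the MM decoder errs, the GLD errs with
probability at least $1/2$, and so, their average error probabilities satisfy
\begin{equation}
\label{half}
\Pgld(\calC_n)\ge\frac{1}{2}\Pmm(\calC_n)
\end{equation}
for every $\beta$. For the same reason, breaking ties uniformly at random would
reduce $\Pmm$ by a factor of at most two.

Except in Theorem \ref{example}, $g$ is affine. Thus,
$g(Q_{XY})=\sum_{x,y}Q_{XY}(x,y)q(x,y)$ for some metric
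$q:\calX\times\calY\to\mathbb{R}$, and
$ng(\hat{P}_{\bx\by})=q(\bx,\by)\dfn\sum_tq(x_t,y_t)$. The mismatch capacity,
$C(W,q)$, is the supremum of all $R$ for which there are codes with
$M\ge e^{nR}$ and $\Pmm(\calC_n)\to 0$.

For a composition $P$, the exponent of \cite{M17,M17c} can be written as
\begin{eqnarray}
\label{eex}
\Eex(R,P)&=&\inf\Big\{D(Q_{Y|X}\|W|P)+I_Q(X';X,Y)-R+\nonumber\\
& &\big[\max\{\beta g(Q_{XY}),\alpha(R,Q_Y)\}-\beta g(Q_{X'Y})\big]_+\Big\},
\end{eqnarray}
where the infimum is over all $Q_{XX'Y}$ with $Q_X=Q_{X'}=P$ and
$I_Q(X;X')\le R$. Here, $\alpha(R,Q_Y)$ is the supremum of
$\beta g(\tilde{Q})-I_{\tilde{Q}}(X;Y)+R$ over all $\tilde{Q}$ with marginals $P$
and $Q_Y$ and with $I_{\tilde{Q}}(X;Y)\le R$. The theorem of \cite{M17c} states
that, for affine $g$, there are constant composition codes of rate $R$ whose
maximal error probability under the GLD has exponent at least $\Eex(R,P)$.
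Applying it to the channel from $\calX^k$ to $\calY^k$, with the metric
$q(\bx,\by)$ and a distribution $P$ on $\calX^k$, gives the exponent
$\frac{1}{k}\Eex(kR,P)$, which we call a {\it block exponent} at rate $R$.

For a distribution $P$ on $\calX^k$, let $\bX\sim P$, let $\bY$ be the channel
output, and define
\begin{equation}
\label{gmi}
I_\beta(P)=\bE\ln\frac{e^{\beta q(\bX,\bY)}}
{\sum_{\bx'}P(\bx')e^{\beta q(\bx',\bY)}},\qquad
R_k=\frac{1}{k}\sup_{P,\;\beta\ge 0}I_\beta(P),\qquad
R^*=\sup_kR_k.
\end{equation}
We write $R^*(W,q)$ when the dependence matters. Since $I_\beta$ is additive over
product distributions and vanishes on point masses, $R_k\ge 0$ and $R_k\to R^*$.
The quantity $R_k$ is the $k$--letter generalized mutual information. If
$\CLM^{(k)}$ denotes the $k$--letter LM rate, optimized over the input and
normalized by $k$, then it is well known \cite{SGSM20} that
\begin{equation}
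\label{chain}
R_k\le\CLM^{(k)}\le C(W,q).
\end{equation}
The Csisz\'ar--Narayan conjecture is that $\CLM^{(k)}\to C(W,q)$, and so, it
follows from the equality $C(W,q)=R^*$.

The link between (\ref{eex}) and (\ref{gmi}) is the following simple fact, whose
counterpart for the random coding exponent appears in \cite{SMG15,M17}.

\begin{lemma}
\label{positive}
For every $0<R<R^*$, some block exponent at rate $R$ is strictly positive.
\end{lemma}

\noindent{\it Proof.}
Regarding blocks as letters, it suffices to show that $\Eex(R,P)>0$ when
$0<R<I_\beta(P)$. Let $J$ be the objective in (\ref{eex}) without the divergence
term, and recall that $I_Q(X';X,Y)\ge I_Q(X';Y)$. First, $J\ge 0$. This is clear
if $I_Q(X';Y)\ge R$, and otherwise it follows from
$\alpha(R,Q_Y)\ge\beta g(Q_{X'Y})-I_Q(X';Y)+R$. Second, by the Gibbs variational
inequality,
\begin{equation}
J\ge\beta g(Q_{XY})+I_Q(X';Y)-\beta g(Q_{X'Y})-R\ge\bE_Q\,\imath(X,Y)-R,
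\end{equation}
where $\imath(x,y)=\beta q(x,y)-\ln\sum_{x'}P(x')e^{\beta q(x',y)}$. The objective
is therefore at least $D(Q_{Y|X}\|W|P)+[\bE_Q\,\imath(X,Y)-R]_+$. This is a lower
semicontinuous function of $Q_{Y|X}$ on a compact set. It never vanishes, because
$\bE_Q\,\imath(X,Y)=I_\beta(P)>R$ whenever the divergence is zero. $\Box$

\medskip
We now define regularity. For $a,b\in\calX$, let
\begin{equation}
\label{dab}
d(a,b)=\min_{\{y:~W(y|a)>0\}}[q(a,y)-q(b,y)]
\end{equation}
be the smallest possible lead of $a$ over $b$ when $a$ is sent. This quantity also
plays a role in the zero--rate analysis of \cite{BGD22}. A {\it cycle} is a
sequence of $j\ge 2$ distinct letters $a_1,\ldots,a_j$, and its {\it weight} is
$d(a_1,a_2)+\cdots+d(a_{j-1},a_j)+d(a_j,a_1)$. The pair $(W,q)$ is called
{\it regular} unless there are two cycles, one of positive weight and one of
negative weight, whose weights have an irrational ratio. In particular, $(W,q)$
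is regular in each of the following cases.
\begin{enumerate}
\item[(a)] The channel is arbitrary and $q$ is rational--valued.
\item[(b)] The metric is arbitrary and there is $y_0$ with $W(y_0|x)>0$ for all
$x$. Here $d(a,b)\le q(a,y_0)-q(b,y_0)$, and summing around a cycle shows that no
cycle has positive weight.
\end{enumerate}
Our main result is the following.

\begin{theorem}
\label{main}
Let $(W,q)$ be regular. There is a constant $K>0$, depending only on $(W,q)$,
such that every code $\calC_n$, of every length $n$ and size $M$, satisfies
\begin{equation}
\label{fano}
\frac{\ln M}{n}\le R_n+K\sqrt{\Pmm(\calC_n)}+
\frac{2\ln(2|\calX|)+|\calX|\ln(n+1)}{n}.
\end{equation}
\end{theorem}

The constant is given explicitly in (\ref{K}). Combining the theorem with
(\ref{half}), (\ref{chain}) and Lemma \ref{positive}, we obtain:

\begin{corollary}
\label{cor}
Let $(W,q)$ be regular. Then:
\begin{enumerate}
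\item[(i)] $C(W,q)=R^*=\lim_{k\to\infty}\CLM^{(k)}$.
\item[(ii)] At every rate $0<R<C(W,q)$, some block exponent is positive. Hence
the GLD, at a suitable fixed temperature, attains an exponentially small error
probability at that rate.
\item[(iii)] Every sequence of codes with rates at least $R>R^*$ satisfies
\begin{equation}
\liminf_{n\to\infty}\Pmm(\calC_n)\ge\frac{(R-R^*)^2}{K^2}.
\end{equation}
Half of this bound applies to the GLD, even if $\beta$ varies with $n$.
\end{enumerate}
\end{corollary}

Thus, for regular pairs, blocking and cooling exhaust all possible improvements
of the rate. The next theorem does not assume regularity.

\begin{theorem}
\label{ae}
For every DMC $W$, parts (i) and (ii) of Corollary \ref{cor} hold for
Lebesgue--almost every $q\in\mathbb{R}^{\calX\times\calY}$.
\end{theorem}

When $g$ is not affine, no bound for the GLD at a fixed temperature need come
close to the performance of the MM decoder. Let $h(\cdot)$ denote the binary
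entropy function, in nats.

\begin{theorem}
\label{example}
Let $W$ be the noiseless binary channel, let $N\ge 2$ be an integer, and let
\begin{equation}
\label{poly}
g(Q_{XY})=-\prod_{j=0}^{2N}(2N^2\rho^2-j^2)^2,\qquad
\rho=Q_{XY}(0,1)+Q_{XY}(1,0).
\end{equation}
Then the code $\{0,1\}^n$ has $\Pmm=0$. On the other hand, for every fixed
$\beta\ge 0$ and every sequence of codes with rates at least
$R>h(1/(\sqrt{2}N))$, we have $\Pgld(\calC_n)\to 1$.
\end{theorem}

\section{Proof of Theorem \ref{main}}

We begin by fixing the constants. Let $w$ be the smallest positive transition
probability of $W$, and let $L=1+4\max_{x,y}|q(x,y)|$. Choose $\tau>0$ with the
following two properties:
\begin{enumerate}
\item[(P1)] Whenever $W(y|a)>0$, the non--negative number $q(a,y)-q(b,y)-d(a,b)$
is either zero or at least $\tau$.
\item[(P2)] If $\bx$ and $\bx'$ have the same length and the same composition,
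then $\sum_td(x_t,x_t')\notin(0,\tau)$.
\end{enumerate}
Property (P1) holds for all small $\tau$, since the alphabets are finite. As for
(P2), the arcs $(x_t,x_t')$ form a directed multigraph on $\calX$ in which every
in--degree equals the corresponding out--degree. It therefore decomposes into
cycles and loops, and since $d(a,a)=0$, the sum in (P2) is a sum of cycle weights.
If no cycle has positive weight, this sum is never positive. If no cycle has
negative weight, a positive sum is at least the smallest positive weight. If both
signs occur, regularity implies that all weights are integer multiples of a single
positive number. In each case, (P2) holds for all small $\tau$. This is the only
use of regularity. We will prove (\ref{fano}) with
\begin{equation}
\label{K}
K=\left(3+\frac{2}{w}+\frac{4L}{\tau}\right)\ln|\calX|.
\end{equation}

It is enough to prove (\ref{fano}) with $\Pmm(\calC_n)$ replaced by an arbitrary
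positive $\epsilon\ge\Pmm(\calC_n)$. We may assume that $\epsilon\le 1/4$, as
otherwise $K\sqrt{\epsilon}\ge\ln|\calX|\ge(\ln M)/n$. At least half of the
codewords have conditional error probability at most $2\epsilon$. Keeping those of
the most frequent composition among them, we obtain a constant composition code
$\calC$ with
\begin{equation}
\label{size}
\ln|\calC|\ge\ln M-\ln 2-|\calX|\ln(n+1).
\end{equation}
Its maximal error probability is at most $2\epsilon$, because deleting competitors
cannot create an MM error. From now on, $\bX$ is uniform over $\calC$, $\bY$ is
the channel output, and $r=\lceil n\sqrt{\epsilon}\,\rceil$.

For $S\subseteq\{1,\ldots,n\}$ and $\bx\in\calC$, let $\calC_S(\bx)$ be the set of
words of $\calC$ that agree with $\bx$ on $S$, including $\bx$ itself. Define
\begin{eqnarray}
F_S(\bx,\by)&=&\max_{\bx'\in\calC_S(\bx)}[q(\bx',\by)-q(\bx,\by)]~\ge~0,\\
G_S(\bx,\by)&=&1\big\{q(\bx',\by)\ge q(\bx,\by)
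\mbox{ for some }\bx'\in\calC_S(\bx)\setminus\{\bx\}\big\}.
\end{eqnarray}
In words, within the subcode $\calC_S(\bx)$, $G_S$ indicates an error and $F_S$ is
the amount by which the transmitted word is beaten. We need three observations.
\begin{enumerate}
\item[(O1)] $F_S$ and $G_S$ do not increase when $S$ is enlarged.
\item[(O2)] $F_S$ and $G_S$ do not depend on $y_t$ for $t\in S$. Indeed, the metric
is additive, and the $t$--th terms of $q(\bx',\by)$ and $q(\bx,\by)$ cancel.
\item[(O3)] $F_S>0$ implies $G_S=1$, and $\Pr\{G_S=1|\bX=\bx\}\le 2\epsilon$ for
every $\bx\in\calC$.
\end{enumerate}
We choose the coordinates in two steps. The first makes the mean of $F_S$ small,
and the second makes near ties rare. By (O1), the second step cannot undo the
first. The greedy selection is in the spirit of the construction of influential
coalitions in \cite{KKL88}, and the second step counts pivotal coordinates, as in
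the Margulis--Russo formula (see \cite[Chapter 9]{BLM13}).

\begin{lemma}
\label{step1}
There is a set $S$ with $|S|\le r$ such that
$\bE F_S(\bX,\bY)\le 4L\epsilon n/r$.
\end{lemma}

\noindent{\it Proof.}
We use the Efron--Stein inequality in the following form
\cite[Theorem 3.1]{BLM13}. If $F$ is a square--integrable function of independent
random variables $Y_1,\ldots,Y_n$, and each $F^{(t)}$ is a square--integrable
function of all of them except $Y_t$, then
${\rm Var}\{F\}\le\sum_t\bE(F-F^{(t)})^2$.

Fix $S$ and $\bx$, and let $F_S^{(t)}(\bx,\by)$ be the minimum of $F_S$ over all
values of the $t$--th output symbol. Changing one output symbol changes $F_S$ by
at most $L$, and so $0\le F_S-F_S^{(t)}\le L$. By (O1) and (O2),
$F_S^{(t)}\ge F_{S\cup\{t\}}$. Since the output symbols are independent given
$\bX=\bx$,
\begin{equation}
\label{upper}
{\rm Var}\{F_S|\bx\}\le\sum_{t=1}^n\bE\{(F_S-F_S^{(t)})^2|\bx\}
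\le L\sum_{t=1}^n\bE\{F_S-F_{S\cup\{t\}}|\bx\}.
\end{equation}
On the other hand, (O3) and the Cauchy--Schwarz inequality give
$(\bE\{F_S|\bx\})^2\le 2\epsilon\,\bE\{F_S^2|\bx\}$. As $\epsilon\le 1/4$,
\begin{equation}
\label{lower}
{\rm Var}\{F_S|\bx\}\ge\left(\frac{1}{2\epsilon}-1\right)(\bE\{F_S|\bx\})^2
\ge\frac{(\bE\{F_S|\bx\})^2}{4\epsilon}.
\end{equation}
Let $f(S)=\bE F_S(\bX,\bY)$. Combining (\ref{upper}) and (\ref{lower}), averaging
over $\bx$, and using Jensen's inequality, we get
\begin{equation}
\frac{f^2(S)}{4\epsilon}\le L\sum_{t=1}^n[f(S)-f(S\cup\{t\})].
\end{equation}
Hence some $t$ satisfies $f(S)-f(S\cup\{t\})\ge f^2(S)/(4L\epsilon n)$. For this
$t$, either $f(S\cup\{t\})=0$, or
\begin{equation}
\frac{1}{f(S\cup\{t\})}-\frac{1}{f(S)}
\ge\frac{f(S)-f(S\cup\{t\})}{f^2(S)}\ge\frac{1}{4L\epsilon n}.
\end{equation}
Start from the empty set and add such a coordinate $r$ times, stopping earlier if
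$f$ vanishes. The resulting set has $f(S)\le 4L\epsilon n/r$. $\Box$

\medskip
For a set $T$ of coordinates, let $\calB_T$ be the event that
$q(\bx',\bY)>q(\bX,\bY)-\tau$ for some $\bx'\in\calC_T(\bX)\setminus\{\bX\}$.

\begin{lemma}
\label{step2}
The set $S$ of Lemma \ref{step1} is contained in a set $T$ with $|T|\le 2r$ and
\begin{equation}
\Pr\{\calB_T\}\le 2\epsilon+\frac{2\epsilon n}{rw}.
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Let $\phi(T)=\bE G_T(\bX,\bY)\le 2\epsilon$. Starting from $T=S$, keep adding a
coordinate to $T$ as long as there is one that lowers $\phi$ by more than
$2\epsilon/r$. This stops after fewer than $r$ additions, and then
\begin{equation}
\label{stable}
\phi(T)-\phi(T\cup\{t\})\le\frac{2\epsilon}{r},\qquad t=1,\ldots,n.
\end{equation}
Write $\by^{t\to v}$ for $\by$ with its $t$--th symbol replaced by $v$. Let
$\calA_t$ be the event that $G_{T\cup\{t\}}(\bX,\bY)=0$ and that
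$G_T(\bX,\bY^{t\to v})=1$ for some $v$ with $W(v|X_t)>0$. By (O2), $\calA_t$ is
determined by $\bX$ and by the output symbols other than $Y_t$. Given any values
of these for which $\calA_t$ occurs, $Y_t$ equals such a $v$ with probability at
least $w$. Therefore,
\begin{equation}
\label{pivot}
w\Pr\{\calA_t\}\le\Pr\{G_T=1,~G_{T\cup\{t\}}=0\}
=\phi(T)-\phi(T\cup\{t\})\le\frac{2\epsilon}{r}.
\end{equation}

Now consider a pair $(\bx,\by)\in\calB_T$ with $W(\by|\bx)>0$ and
$G_T(\bx,\by)=0$. There is then a word $\bx'\in\calC_T(\bx)$ with
\begin{equation}
\label{neartie}
0<\sum_{t=1}^n[q(x_t,y_t)-q(x_t',y_t)]<\tau.
\end{equation}
By (P2), there must be an index $t$ whose term differs from $d(x_t,x_t')$, and by
(P1), that term exceeds $d(x_t,x_t')$ by at least $\tau$. Replace $y_t$ by a symbol
$v$ that attains the minimum in the definition of $d(x_t,x_t')$. The sum in
(\ref{neartie}) becomes negative, and so $G_T(\bx,\by^{t\to v})=1$. Also,
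$G_{T\cup\{t\}}(\bx,\by)=0$ by (O1). Thus, $(\bx,\by)\in\calA_t$. It follows that
$\Pr\{\calB_T\}\le\phi(T)+\sum_t\Pr\{\calA_t\}$, and (\ref{pivot}) completes the
proof. $\Box$

\medskip
It remains to use the subcodes as input distributions on $\calX^n$, an idea that
is familiar from \cite{CN95,SB18}. The sets $\calC_T(\bx)$ partition $\calC$ into
at most $|\calX|^{2r}$ cells, and given its cell, $\bX$ is uniform over that cell.
The uniform distribution $P$ over any cell satisfies $I_\beta(P)\le nR_n$.
Averaging this inequality over the cells gives, for every $\beta\ge 0$,
\begin{equation}
\label{cells}
nR_n\ge\bE\ln|\calC_T(\bX)|-\bE\ln Z,\qquad
Z\dfn\sum_{\bx'\in\calC_T(\bX)}e^{\beta[q(\bx',\bY)-q(\bX,\bY)]}.
\end{equation}
The first term is the conditional entropy of $\bX$ given its cell, and so
\begin{equation}
\label{entropy}
\bE\ln|\calC_T(\bX)|\ge\ln|\calC|-2r\ln|\calX|
\ge\ln|\calC|-2(n\sqrt{\epsilon}+1)\ln|\calX|.
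\end{equation}
For the second term, choose $\beta=(n\ln|\calX|)/\tau$. Outside $\calB_T$, we have
$Z\le 1+|\calX|^ne^{-\beta\tau}=2$. On $\calB_T$, we use
$\ln Z\le n\ln|\calX|+\beta F_T$, together with $F_T\le F_S$. By Lemmas
\ref{step1} and \ref{step2},
\begin{eqnarray}
\label{logZ}
\bE\ln Z&\le&\ln 2+n\ln|\calX|\cdot
\left(\Pr\{\calB_T\}+\frac{\bE F_S}{\tau}\right)\nonumber\\
&\le&\ln 2+n\ln|\calX|\cdot\left(2\epsilon+\frac{2\epsilon n}{rw}
+\frac{4L\epsilon n}{r\tau}\right)\nonumber\\
&\le&\ln 2+n\ln|\calX|\cdot\sqrt{\epsilon}
\left(1+\frac{2}{w}+\frac{4L}{\tau}\right),
\end{eqnarray}
where the last step uses $r\ge n\sqrt{\epsilon}$ and
$2\epsilon\le\sqrt{\epsilon}$. Substituting (\ref{size}), (\ref{entropy}) and
(\ref{logZ}) into (\ref{cells}), and dividing by $n$, we obtain (\ref{fano}) with
the constant (\ref{K}). This completes the proof of Theorem \ref{main}.

\section{Proof of Theorem \ref{ae}}

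The idea is that, after an arbitrarily small move of the metric towards maximum
likelihood, a code that was good for the MM decoder has a large $I_\beta$ at a
fixed temperature. Fix $W$ and $\eta>0$, and let
\begin{equation}
V(y|x)=W(y|x)+\frac{\eta}{|\calY|},\qquad u(x,y)=\ln V(y|x).
\end{equation}
The product extension of $V$ satisfies $V(\by|\bx)\ge W(\by|\bx)$ and
$\sum_{\by}V(\by|\bx)=(1+\eta)^n$. We claim that for every metric $q$ and every
$s>0$,
\begin{equation}
\label{shift}
R^*(W,q+su)\ge C(W,q)-\eta.
\end{equation}

To see this, let $R<C(W,q)$, and take codes $\calC_n$ with $M\ge e^{nR}$ whose MM
error probabilities $\epsilon_n$, under the metric $q$, tend to zero. Let $\bX$
have the uniform distribution $P$ over $\calC_n$, and let $\calD_{\bx}$ be the set
of all $\by$ for which $\bx$ is the unique maximizer of $q(\cdot,\by)$. For the
metric $\tilde{q}=q+su$ and $\beta=1/s$, we have
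$I_\beta(P)=\ln M-\bE\ln Z(\bX,\bY)$, where now
\begin{equation}
Z(\bx,\by)=\sum_{\bx'\in\calC_n}e^{\beta[q(\bx',\by)-q(\bx,\by)]}\cdot
\frac{V(\by|\bx')}{V(\by|\bx)}.
\end{equation}
For $\by\in\calD_{\bx}$, each exponential factor is at most one. Since the sets
$\calD_{\bx}$ are disjoint,
\begin{eqnarray}
\bE\big[Z\cdot 1\{\bY\in\calD_{\bX}\}\big]
&\le&\frac{1}{M}\sum_{\bx\in\calC_n}\sum_{\by\in\calD_{\bx}}
\frac{W(\by|\bx)}{V(\by|\bx)}\sum_{\bx'\in\calC_n}V(\by|\bx')\nonumber\\
&\le&\frac{1}{M}\sum_{\bx'\in\calC_n}\sum_{\by}V(\by|\bx')~\le~e^{n\eta}.
\end{eqnarray}
By Jensen's inequality, the event $\{\bY\in\calD_{\bX}\}$ contributes at most
$\ln(1+e^{n\eta})\le\ln 2+n\eta$ to $\bE\ln Z$. Its complement contributes at most
$\epsilon_nn(\ln|\calX|+2\beta\max|\tilde{q}|)$, which is $o(n)$ because $\beta$
is fixed. Hence $I_\beta(P)\ge n(R-\eta)-o(n)$, which proves (\ref{shift}).

Next, define
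\begin{equation}
\calN_\eta=\{q:~C(W,q)>R^*(W,q)+2\eta\}.
\end{equation}
This is a Borel set. Indeed, $R^*$ is a supremum of continuous functions of $q$.
Moreover, the least error probability over the finitely many codes of length $n$
and size at least $e^{nR}$ is a Borel function of $q$, and $C(W,q)$ is the supremum
of the rational numbers $R$ for which it tends to zero.

If $s<s'$ and both $q+su$ and $q+s'u$ belong to $\calN_\eta$, then by
(\ref{shift}),
\begin{equation}
C(W,q+s'u)>R^*(W,q+s'u)+2\eta\ge C(W,q+su)+\eta.
\end{equation}
Since $0\le C\le\ln|\calX|$, for each $q$ there are only finitely many real $s$
with $q+su\in\calN_\eta$. By Fubini's theorem, $\calN_\eta$ has measure zero (if
$u\equiv 0$, it is empty). Taking the union over $\eta=1,1/2,1/3,\ldots$, we see
that $C(W,q)\le R^*(W,q)$ for almost every $q$. The theorem now follows from
(\ref{chain}) and Lemma \ref{positive}.

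\section{Proof of Theorem \ref{example}}

Let $\theta=1/(\sqrt{2}N)<1/2$, and regard $g$ as a function of $\rho\ge 0$. It is
non--positive, and its zeros are $\rho=j\theta$, $j=0,1,\ldots,2N$. All of them,
except $\rho=0$, are irrational. When $\bx$ is sent, the metric of $\bx'$ is
$g(d_{\rm H}(\bx,\bx')/n)$, where $d_{\rm H}$ is the Hamming distance. This is zero
for $\bx'=\bx$ and strictly negative otherwise, and so, the MM decoder never errs.

Turning to the GLD, use the prime number theorem to choose primes $p=p_n$ with
$p_n/n\to\theta$. For large $n$, every multiple $jp\le n$ has $j\le 2N$. By the
continuity of $g$, there is thus a sequence $0\le\gamma_n\to 0$ such that
$g(jp/n)\ge-\gamma_n$ for all these multiples. Call two distinct codewords
{\it neighbors} if their distance is divisible by $p$, and let $\nu(\bx)$ be one
plus the number of neighbors of $\bx$ in $\calC_n$. Then,
\begin{equation}
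\label{correct}
1-\Pgld(\calC_n)=\frac{1}{M}\sum_{\bx\in\calC_n}
\frac{1}{\sum_{\bx'\in\calC_n}e^{n\beta g(d_{\rm H}(\bx,\bx')/n)}}
\le\frac{e^{n\beta\gamma_n}}{M}\sum_{\bx\in\calC_n}\frac{1}{\nu(\bx)}.
\end{equation}

We bound the last sum by two classical arguments. The first is that of Caro and
Wei. Order the codewords at random, and keep those that precede all their
neighbors. The expected number kept is $\sum_{\bx}1/\nu(\bx)$, and so there is a
set $\calA\subseteq\calC_n$ of at least this size that contains no two neighbors.

The second is the modular linear--algebra bound of Frankl and Wilson \cite{FW81},
in its version for distances \cite{F86}. For $\bx\in\calA$, define
\begin{equation}
\psi_{\bx}(\bz)=1-d_{\rm H}(\bx,\bz)^{p-1}\pmod p,\qquad\bz\in\{0,1\}^n.
\end{equation}
Since $d_{\rm H}(\bx,\bz)$ is affine in $\bz$, each $\psi_{\bx}$ is represented by
a multilinear polynomial over $\mathbb{F}_p$ of degree less than $p$. By Fermat's
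little theorem, $\psi_{\bx}$ equals one at $\bx$ and vanishes on the rest of
$\calA$. These functions are therefore linearly independent, and for large $n$,
\begin{equation}
\sum_{\bx\in\calC_n}\frac{1}{\nu(\bx)}\le|\calA|
\le\sum_{i<p}\binom{n}{i}\le e^{nh(p/n)}.
\end{equation}
Substituting into (\ref{correct}), we obtain
\begin{equation}
1-\Pgld(\calC_n)\le\exp\{-n[R-h(p_n/n)-\beta\gamma_n]\},
\end{equation}
which tends to zero for every fixed $\beta$ when $R>h(\theta)$. This completes the
proof of Theorem \ref{example}.

\end{document}
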